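\documentclass{amsart}
\usepackage[text={450pt,700pt},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\epl}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of unbiasedness for SGDCT with filtered data]{A short proof of asymptotic unbiasedness \\ for stochastic gradient descent with filtered multiscale data}
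\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the estimation of the homogenized drift coefficient of a two-scale Langevin diffusion on the torus by stochastic gradient descent in continuous time with exponentially filtered data. A theorem of Hirsch and Zanoni states that this estimator is asymptotically unbiased in $L^2$. We give a short, self-contained proof. The long-time limit follows from one differential inequality for the mean square error, and the bias is computed by applying It\^o's formula to one explicit function. Neither hypoellipticity nor Poisson problems for the filtered process are needed. The proof also removes the lower bound on the learning rate and shows that the bias is $\OO(\epl/\sqrt\delta)$, where $\epl$ is the fast scale and $\delta$ is the filter width.
\end{abstract}

\subjclass{60H10, 60J60, 62F12, 62L20, 62M05}
\keywords{Correctors, filtered data, homogenization, mixing, stochastic approximation.}

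\maketitle

\section{Introduction}

On large scales, a Brownian particle in a rapidly oscillating potential follows a homogenized stochastic differential equation (SDE) \cite{BLP78,PaS08}. Fitting this equation to the path of the particle is delicate, because the two dynamics disagree over short times. The maximum likelihood estimator, for instance, converges to the wrong coefficient \cite{PaS07}. It can be corrected by subsampling \cite{PaS07}, or by inserting a smoothed copy of the path, obtained from an exponential kernel \cite{AGP23} or a moving average \cite{GaZ23}.

Stochastic gradient descent in continuous time (SGDCT) is an online alternative to maximum likelihood, due to Sirignano and Spiliopoulos \cite{SiS17,SiS20}. It was combined with filtered data in \cite{PRZ24} for colored noise, and by Hirsch and Zanoni \cite{HiZ24} for multiscale diffusions. The main result of the latter paper, \cite[Theorem 4.2]{HiZ24}, says that the estimator tends in $L^2$ to the homogenized coefficient when first the final time $T \to \infty$ and then the fast scale $\epl \to 0$.

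The only proof we know of is the original one, which has two parts. For the limit in $T$, the estimator is written in closed form and its three random terms are estimated separately, the last one after a further splitting in three. This uses exponential martingales and two Poisson problems for the hypoelliptic generator of the data and the filter, whose regularity theory comes from \cite{MST10}. For the limit in $\epl$, the reader is referred to the proofs of \cite[Theorems 3.12 and 3.18]{AGP23}. These treat fixed and vanishing filter widths by different methods, for dissipative potentials on the line.

In this work we replace both parts by direct arguments. For the limit in $T$, we compare the estimator at time $t$ with its value at time $t - \sqrt t$. Over this window the estimator barely moves, while the data forget their past, and this closes a differential inequality for the mean square error. For the limit in $\epl$, we multiply the homogenization corrector by a function of the filter and use that the product has constant mean at stationarity. This bounds the bias for all filter widths at once. It also gives a rate in $\epl$, a question left open in \cite[Remark 4.10]{HiZ24}. Besides basic stochastic calculus, we quote only Doeblin's theorem on the circle and the martingale central limit theorem.

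The tools have precedents. Conditioning one mixing time in the past is the method of Bhandari, Russo and Singal \cite{BRS18} and of Srikant and Ying \cite{SrY19} for discrete-time stochastic approximation, where exponentially weighted memories also occur \cite{TsV97}. Mean square estimates for SGDCT, based on Poisson problems, appear in \cite{SiS20,PRZ24}. The two-term corrector and the martingale proof of homogenization are classical \cite{BLP78,PaS08}, and increments of the path are estimated through a corrector in \cite{PaS07}. The stationarity of the data and the filter is exploited, with another test function, in \cite[Lemma 3.5]{AGP23}. Our contribution is the choice of the test function and the resulting short proof.

\vspace{2ex}
\textit{Outline.} Sections \ref{sec:setting} and \ref{sec:method} describe the model and the estimator. The theorem is stated and proved in Section \ref{sec:analysis}, and Section \ref{sec:conclusion} contains final comments.

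\section{Problem setting} \label{sec:setting}

Let $\alpha, \sigma > 0$, and let $v$ and $p$ be smooth functions on $\R$ with periods $\ell$ and $L$. For $0 < \epl \le 1$ we observe the solution of
\begin{equation} \label{eq:multiscale}
\mathrm d X_t^\epl = - b^\epl(X_t^\epl) \dd t + \sqrt{2\sigma} \dd W_t, \qquad b^\epl(x) = \alpha v'(x) + \frac1\epl p'\Big(\frac x\epl\Big),
\end{equation}
where $W$ is a Brownian motion for a filtration $(\F_t)$, and $X_0^\epl$ is $\F_0$-measurable and square integrable. The generator is $\LL^\epl = \sigma \partial_x^2 - b^\epl \partial_x$. The unknown is the coefficient $A$ in the homogenized equation
\begin{equation} \label{eq:homogenized}
\mathrm d X_t^0 = - A v'(X_t^0) \dd t + \sqrt{2\Sigma} \dd W_t,
\end{equation}
where
\[
A = \K\alpha, \qquad \Sigma = \K\sigma, \qquad \K = \frac{L^2}{\int_0^L e^{-p(y)/\sigma} \dd y \int_0^L e^{p(y)/\sigma} \dd y}.
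\]
Throughout, the index $\epl = 0$ denotes objects built from \eqref{eq:homogenized}.

As in \cite{HiZ24}, the processes taken modulo $\ell$ are assumed to be diffusions on the torus $\T = \R/\ell\mathbb Z$. For \eqref{eq:multiscale} this means that $p(\cdot/\epl)$ is $\ell$-periodic, so $\epl$ ranges over the values with this property. The invariant probability measure $\pi^\epl$ on $\T$ has density proportional to $e^{-(\alpha v(x) + p(x/\epl))/\sigma}$. These densities are bounded above and away from zero uniformly in $\epl$. Since $e^{-p(\cdot/\epl)/\sigma}$ converges weakly to its mean and $\alpha/\sigma = A/\Sigma$, we have $\pi^\epl \to \pi^0$ weakly. We write $\pi(G) = \int G \dd\pi$, and $\norm{\cdot}_q$ for the $L^q$ norm of a random variable.

\section{Methodology} \label{sec:method}

Given a width $\delta > 0$, the filtered data and their lag behind the observations are
\begin{equation} \label{eq:filter}
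Z_t^\epl = \frac1\delta \int_0^t e^{-(t-s)/\delta} X_s^\epl \dd s, \qquad Y_t^\epl = X_t^\epl - Z_t^\epl,
\end{equation}
so that $\mathrm d Z_t^\epl = \delta^{-1} Y_t^\epl \dd t$. The estimator of \cite{HiZ24} starts from a number $A_0$ and, with a learning rate $\eta_t$, solves
\begin{equation} \label{eq:estimator}
\mathrm d \widehat A_t^\epl = - \eta_t v'(Z_t^\epl) \big( \widehat A_t^\epl v'(X_t^\epl) \dd t + \mathrm d X_t^\epl \big).
\end{equation}
Formula (4.4) of \cite{HiZ24} is the solution of this linear SDE by variation of constants. We work with the SDE itself.

The invariant measure of the data and the filter has an explicit description. For $\epl \ge 0$, take the stationary diffusion on $\T$ indexed by $t \in \R$, let $\bar X^\epl$ be its continuous lift to $\R$ with $\bar X_0^\epl \in [0,\ell)$, and set
\begin{equation} \label{eq:stationary}
\bar Z_t^\epl = \frac1\delta \int_0^\infty e^{-r/\delta} \bar X_{t-r}^\epl \dd r, \qquad \bar Y_t^\epl = \bar X_t^\epl - \bar Z_t^\epl = \frac1\delta \int_0^\infty e^{-r/\delta} (\bar X_t^\epl - \bar X_{t-r}^\epl) \dd r.
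\end{equation}
The integrals converge in $L^2$ because the drift is bounded, and again $\mathrm d \bar Z_t^\epl = \delta^{-1} \bar Y_t^\epl \dd t$. As $\bar Y^\epl$ depends only on increments, the triple $(\bar X^\epl \bmod \ell, \bar Z^\epl \bmod \ell, \bar Y^\epl)$ is stationary. The invariant measure $\mu^\epl$ is the law on $\T^2$ of its first two components at any given time. We define
\begin{equation} \label{eq:limit}
m^\epl = \E[v'(\bar Z_0^\epl) v'(\bar X_0^\epl)] \qquad \text{and} \qquad A^\epl = \frac{1}{m^\epl} \E[v'(\bar Z_0^\epl) b^\epl(\bar X_0^\epl)],
\end{equation}
the latter when $\epl > 0$ and $m^\epl > 0$.

\section{Convergence analysis} \label{sec:analysis}

The hypotheses are those of \cite[Assumptions 4.1]{HiZ24}, except that we drop the requirement $\gamma m^0 > 1$.

\begin{assumption} \label{as:main}
In the setting of Sections \ref{sec:setting} and \ref{sec:method}:
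\begin{enumerate}
\item $v$ and $p$ are smooth and periodic, and \eqref{eq:multiscale} and \eqref{eq:homogenized} define diffusions on $\T$;
\item $m^0 = \int v'(x) v'(z) \dd\mu^0(x,z) > 0$;
\item $\eta_t = \gamma/(\beta + t)$ with arbitrary $\gamma, \beta > 0$.
\end{enumerate}
\end{assumption}

\begin{theorem} \label{thm:main}
Let Assumptions \ref{as:main} hold, and let $\delta$ be either fixed or equal to $\epl^\xi$ with $\xi \in (0,2)$. Then there is $C > 0$ such that, for all sufficiently small $\epl$,
\[
\lim_{T \to \infty} \E\big[ (\widehat A_T^\epl - A^\epl)^2 \big] = 0 \qquad \text{and} \qquad \abs{A^\epl - A} \le C \frac{\epl}{\sqrt\delta}.
\]
In particular, $\lim_{\epl \to 0} \lim_{T \to \infty} \widehat A_T^\epl = A$ in $L^2$.
\end{theorem}

In both regimes $\delta$ is bounded, and we may assume that $\epl^2 \le \delta$. Constants denoted by $C$, or implied by $\OO(\cdot)$, are deterministic and independent of $\epl$, of time and of the initial condition. Positive constants denoted by $C_\epl$ and $c_\epl$ may depend on everything except time.

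\subsection{Preliminary results}

We use two textbook facts.
\begin{itemize}
\item \emph{Doeblin's theorem} \cite[Chapter 3]{BLP78}. Let $P_t$ be the semigroup and $\pi$ the invariant probability measure of a diffusion on $\T$ with smooth drift and constant positive diffusion coefficient. There are $a, c > 0$ such that $\sup \abs{P_t G - \pi(G)} \le a e^{-ct} \sup\abs{G}$ for all bounded measurable $G$ and all $t \ge 0$.
\item \emph{Martingale central limit theorem} \cite[Theorem 7.1.4]{EtK86}. If $M^\epl$ are continuous martingales with $M_0^\epl = 0$, and $\langle M^\epl \rangle_t \to 2\Sigma t$ in probability for each $t$, then $M^\epl \to \sqrt{2\Sigma}\, W$ in law in $\mathcal C([0,\tau])$ for each $\tau$.
\end{itemize}

The first lemma constructs the corrector. Let $\rho = L e^{p/\sigma} / \int_0^L e^{p(y)/\sigma} \dd y$.

\begin{lemma} \label{lem:corrector}
There is a smooth $\ell$-periodic function $u^\epl$ such that, uniformly on $\R$,
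\begin{equation} \label{eq:corrector}
u^\epl = \OO(\epl), \qquad 1 + (u^\epl)' = \rho(\cdot/\epl) + \OO(\epl), \qquad \LL^\epl u^\epl = b^\epl - A v' + \OO(\epl).
\end{equation}
Moreover, $\E\abs{\bar Y_0^\epl} \le C \sqrt\delta$.
\end{lemma}
\begin{proof}
We take for $L$ the least period of $p$, which does not change $\K$ or $\rho$. (If $p$ is constant, take $\Phi = \Psi_j = 0$ below.) Since $\rho$ has mean one, $\rho - 1$ has an $L$-periodic primitive $\Phi$. From $\sigma\rho' = p'\rho$ we get
\begin{equation} \label{eq:first}
\LL^\epl \big[ \epl \Phi(x/\epl) \big] = b^\epl(x) - \alpha v'(x) \rho(x/\epl).
\end{equation}
By the definition of $\K$, we have $\int_0^L (\rho^j - \K) e^{-p/\sigma} = 0$ for both powers $j = 1, 2$. Hence, for a suitable constant $k_j$, the formula
\[
\Psi_j'(y) = \frac1\sigma e^{p(y)/\sigma} \Big( k_j + \int_0^y (\rho^j - \K) e^{-p/\sigma} \Big)
\]
defines a smooth $L$-periodic solution of $\sigma \Psi_j'' - p' \Psi_j' = \rho^j - \K$. For a fixed smooth periodic $\varphi$, the product rule then gives
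\begin{equation} \label{eq:second}
\LL^\epl \big[ \epl^2 \varphi(x) \Psi_j(x/\epl) \big] = \varphi(x) \big( \rho(x/\epl)^j - \K \big) + \OO(\epl).
\end{equation}
By \eqref{eq:first} and \eqref{eq:second}, the function $u^\epl(x) = \epl \Phi(x/\epl) + \epl^2 \alpha v'(x) \Psi_1(x/\epl)$ satisfies \eqref{eq:corrector}.

It\^o's formula for $x + u^\epl(x)$ now shows that, for any initial condition,
\begin{equation} \label{eq:increment}
X_t^\epl - X_0^\epl = - A \int_0^t v'(X_s^\epl) \dd s + M_t^\epl + \OO(\epl + \epl t), \qquad M_t^\epl = \sqrt{2\sigma} \int_0^t \big( 1 + (u^\epl)'(X_s^\epl) \big) \dd W_s.
\end{equation}
Thus $\norm{X_t^\epl - X_0^\epl}_2 \le C(\epl + \sqrt t + t)$. Inserting this in \eqref{eq:stationary} yields $\E\abs{\bar Y_0^\epl} \le C(\epl + \sqrt\delta + \delta) \le C\sqrt\delta$.
\end{proof}

The filter has a short memory, so the pair $(X^\epl, Z^\epl)$ inherits the mixing of $X^\epl$.

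\begin{lemma} \label{lem:mixing}
For $\epl \ge 0$, $H \in \mathcal C^1(\T^2)$ and $0 \le s \le t$,
\[
\norm{\E[H(X_t^\epl, Z_t^\epl) \mid \F_s] - \mu^\epl(H)}_2 \le C_\epl e^{-c_\epl (t-s)}.
\]
\end{lemma}
\begin{proof}
For a path $\omega \in \mathcal C([0,\tau])$, evaluate $H$ with the filter restarted from $\omega_0$:
\[
F_\tau(\omega) = H\Big( \omega_\tau, \; e^{-\tau/\delta} \omega_0 + \frac1\delta \int_0^\tau e^{-(\tau - r)/\delta} \omega_r \dd r \Big), \qquad G_\tau^\epl(x) = \E[F_\tau(X^\epl) \mid X_0^\epl = x].
\]
Since $F_\tau(\omega + \ell) = F_\tau(\omega)$, the function $G_\tau^\epl$ is defined on $\T$, and it is bounded by $\sup\abs H$. Restarting the filter at time $r$ changes its value at time $r + \tau$ by $e^{-\tau/\delta} Y_r^\epl$, so
\begin{equation} \label{eq:restart}
\abs{H(X_{r+\tau}^\epl, Z_{r+\tau}^\epl) - F_\tau(X_{r + \cdot}^\epl)} \le \sup\abs{\partial_z H} \, e^{-\tau/\delta} \abs{Y_r^\epl}.
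\end{equation}
The same inequality holds for the stationary process, and taking expectations gives
\begin{equation} \label{eq:truncation}
\abs{\mu^\epl(H) - \pi^\epl(G_\tau^\epl)} \le \sup\abs{\partial_z H} \, e^{-\tau/\delta} \, \E\abs{\bar Y_0^\epl}.
\end{equation}
Now take $\tau = (t-s)/2$ and $r = s + \tau$. By the Markov property and Doeblin's theorem,
\[
\abs{\E[F_\tau(X_{r+\cdot}^\epl) \mid \F_s] - \pi^\epl(G_\tau^\epl)} = \abs{P_\tau G_\tau^\epl(X_s^\epl) - \pi^\epl(G_\tau^\epl)} \le C_\epl e^{-c_\epl \tau}.
\]
Finally, $Y_r^\epl = e^{-r/\delta} X_0^\epl + \int_0^r e^{-(r-q)/\delta} \dd X_q^\epl$ and $b^\epl$ is bounded, so $\norm{Y_r^\epl}_2 \le C_\epl$. The three displayed inequalities together give the claim.
\end{proof}

\subsection{Proof of the main theorem}

We take the limit in $T$, then estimate the bias, and last check that the denominator $m^\epl$ stays away from zero.

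\begin{lemma} \label{lem:time}
If $\epl > 0$ and $m^\epl > 0$, then $\widehat A_T^\epl \to A^\epl$ in $L^2$ as $T \to \infty$.
\end{lemma}
\begin{proof}
Write $m = m^\epl$. The error $D_t = \widehat A_t^\epl - A^\epl$ solves
\begin{equation} \label{eq:error}
\mathrm d D_t = - \eta_t \big( (m + h_t) D_t - g_t \big) \dd t - \sqrt{2\sigma}\, \eta_t v'(Z_t^\epl) \dd W_t,
\end{equation}
where
\[
h_t = v'(Z_t^\epl) v'(X_t^\epl) - m, \qquad g_t = v'(Z_t^\epl) \big( b^\epl(X_t^\epl) - A^\epl v'(X_t^\epl) \big).
\]
Both $h_t$ and $g_t$ are smooth periodic functions of $(X_t^\epl, Z_t^\epl)$, centered under $\mu^\epl$ by \eqref{eq:limit}. As \eqref{eq:error} is linear with bounded coefficients, all moments of $D_t$ are locally bounded in $t$. It\^o's formula gives $\frac{\mathrm d}{\mathrm dt} \E[D_t^4] \le C_\epl \eta_t (1 + \E[D_t^4])$, so $\norm{D_t}_4$ grows at most polynomially. For $y(t) = \E[D_t^2]$ it gives
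\begin{equation} \label{eq:energy}
y'(t) \le - 2 m \eta_t y(t) - 2 \eta_t \E[h_t D_t^2 - g_t D_t] + C \eta_t^2.
\end{equation}

To bound the middle term, let $t \ge 4$, $s = t - \sqrt t \ge t/2$, and $y^*(t) = 1 + \max_{[0,t]} y$. Integrating \eqref{eq:error} over $[s,t]$, where the learning rate is at most $2\gamma/t$, we find $\norm{D_t - D_s}_2 \le C_\epl t^{-1/2} y^*(t)^{1/2}$. By the Cauchy--Schwarz inequality,
\[
\abs{\E[h_t (D_t^2 - D_s^2) - g_t (D_t - D_s)]} \le C_\epl t^{-1/2} y^*(t).
\]
On the other hand, conditioning on $\F_s$, then using Lemma \ref{lem:mixing} and the polynomial growth, we get
\[
\abs{\E[h_t D_s^2 - g_t D_s]} \le C_\epl e^{-c_\epl \sqrt t} \big( \norm{D_s}_4^2 + \norm{D_s}_2 \big) \le C_\epl t^{-1/2}.
\]
Therefore
\begin{equation} \label{eq:closed}
y'(t) \le - 2 m \eta_t y(t) + C_\epl t^{-3/2} y^*(t), \qquad t \ge 4.
\end{equation}
Dropping the negative term gives $y^*(t) \le y^*(4) + C_\epl \int_4^t r^{-3/2} y^*(r) \dd r$, so $y^*$ is bounded by Gr\"onwall's lemma. Integrating \eqref{eq:closed} with the factor $(\beta + t)^{2\gamma m}$ then yields
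\[
y(T) \le \Big( \frac{\beta + 4}{\beta + T} \Big)^{2\gamma m} y(4) + C_\epl \int_4^T \Big( \frac{\beta + t}{\beta + T} \Big)^{2\gamma m} t^{-3/2} \dd t,
\]
which tends to zero by dominated convergence.
\end{proof}

\begin{lemma} \label{lem:bias}
If $\epl > 0$ and $m^\epl > 0$, then $m^\epl \abs{A^\epl - A} \le C \epl/\sqrt\delta$.
\end{lemma}
\begin{proof}
The process $v'(\bar Z_t^\epl) u^\epl(\bar X_t^\epl)$ is stationary and its martingale part has a bounded integrand. Its It\^o drift therefore has mean zero:
\[
\E[v'(\bar Z_0^\epl) \LL^\epl u^\epl(\bar X_0^\epl)] = - \frac1\delta \E[v''(\bar Z_0^\epl) u^\epl(\bar X_0^\epl) \bar Y_0^\epl].
\]
By Lemma \ref{lem:corrector} and \eqref{eq:limit}, the left side is $m^\epl (A^\epl - A) + \OO(\epl)$ and the right side is $\OO(\epl/\sqrt\delta)$. Since $\delta$ is bounded, the claim follows.
\end{proof}

\begin{lemma} \label{lem:positive}
Under the hypotheses of Theorem \ref{thm:main}, $\liminf_{\epl \to 0} m^\epl > 0$.
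\end{lemma}
\begin{proof}
Suppose first that $\delta = \epl^\xi$. Lemma \ref{lem:corrector} gives $m^\epl \ge \pi^\epl((v')^2) - C\sqrt\delta$. The first term is bounded away from zero, because the densities of $\pi^\epl$ are, and because $m^0 > 0$ forces $v' \not\equiv 0$. The second term tends to zero.

For fixed $\delta$ we show that $m^\epl \to m^0$. Take $H(x,z) = v'(x) v'(z)$. By Lemma \ref{lem:corrector}, the right side of \eqref{eq:truncation} tends to zero as $\tau \to \infty$, uniformly in $\epl \ge 0$. So it suffices to prove that $\pi^\epl(G_\tau^\epl) \to \pi^0(G_\tau^0)$ for each $\tau$. Since $\pi^\epl \to \pi^0$ weakly, this holds if $G_\tau^\epl(x_\epl) \to G_\tau^0(x)$ whenever $x_\epl \to x$.

Let then $X_0^\epl = x_\epl \to x$. By \eqref{eq:corrector}, and by It\^o's formula for $\epl^2 \Psi_2(X_t^\epl/\epl)$ together with \eqref{eq:second}, the martingale in \eqref{eq:increment} satisfies
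\[
\frac{\langle M^\epl \rangle_t}{2\sigma} - \K t = \int_0^t \big( \rho(X_s^\epl/\epl)^2 - \K \big) \dd s + \OO(\epl t) = - \epl \sqrt{2\sigma} \int_0^t \Psi_2'(X_s^\epl/\epl) \dd W_s + \OO(\epl^2 + \epl t).
\]
This tends to zero in $L^2$, so $M^\epl \to \sqrt{2\Sigma}\, W$ in law. By Gr\"onwall's lemma, the solution $\omega$ of $\omega_t = w_t - A \int_0^t v'(\omega_s) \dd s$ depends continuously on $w \in \mathcal C([0,\tau])$. Hence \eqref{eq:increment} shows that $X^\epl$ converges in law to $X^0$ started at $x$. As $F_\tau$ is bounded and continuous, $G_\tau^\epl(x_\epl) \to G_\tau^0(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:positive}, $m^\epl$ exceeds a positive constant for all small $\epl$. Lemmas \ref{lem:time} and \ref{lem:bias} then give the two assertions, and $\epl/\sqrt\delta \to 0$ in both regimes.
\end{proof}

The following two remarks are not needed for the theorem.

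\begin{remark}
The rate $T^{-1/2}$ noted in \cite[Remark 4.10]{HiZ24} also follows from \eqref{eq:energy}, as soon as $2\gamma m^\epl > 1$. Knowing that $y$ is bounded, repeat the proof of Lemma \ref{lem:time} for large $t$ with $s = t - \kappa \log t$, where $\kappa$ is so large that the mixing term is at most $C_\epl/t$. Now $\norm{D_t - D_s}_2 \le C_\epl t^{-1} \log t$, which leads to $y(t) \le C_\epl t^{-1} \log t$, and in turn to
\[
\abs{\E[h_t D_t^2]} \le C_\epl \norm{D_t - D_s}_2 \norm{D_t + D_s}_2 + C_\epl/t \le C_\epl/t.
\]
Next write $D_t = D_{t-n} + \sum_{j=0}^{n-1} (D_{t-j} - D_{t-j-1})$ with $n = \lfloor t/2 \rfloor$. The $j$th increment is $\F_{t-j}$-measurable and has $L^2$ norm at most $C_\epl/t$, so Lemma \ref{lem:mixing} gives $\abs{\E[g_t D_t]} \le C_\epl/t$. Thus $y' \le -2 m^\epl \eta_t y + C_\epl t^{-2}$, and for large $T$
\[
\big\lVert \widehat A_T^\epl - A \big\rVert_2 \le C_\epl T^{-1/2} + C \epl/\sqrt\delta.
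\]
\end{remark}

\begin{remark}
In \eqref{eq:filter} the real-valued path is filtered, and the result is read modulo $\ell$. One could instead filter the representative $\{X_t^\epl\} \in [0,\ell)$. The theorem holds for this convention too. Replace the path by its representative in the definitions of $Z^\epl$, $Y^\epl$, their stationary versions and $F_\tau$. Then $Y^\epl$ is bounded, and only two points need checking.

First, $F_\tau$ is continuous at every path that starts outside $\ell\mathbb Z$ and spends zero time there. This covers almost every path of $X^0$ for $\pi^0$-almost every starting point, which suffices in Lemma \ref{lem:positive}.

Second, let $X_0^\epl = x$ be at distance $d$ from $\ell\mathbb Z$, and put $\lambda = C(\epl + \sqrt t + t)$. By \eqref{eq:increment} and Chebyshev's inequality, $\{X_t^\epl\} - \{x\} = X_t^\epl - x$ outside an event of probability at most $\min(1, \lambda^2/d^2)$. Integration against the bounded density of $\pi^\epl$ gives $\E\abs{\{\bar X_t^\epl\} - \{\bar X_0^\epl\}} \le C\lambda$, and so $\E\abs{\bar Y_0^\epl} \le C\sqrt\delta$ as before.
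\end{remark}

\section{Conclusion} \label{sec:conclusion}

We proved the theorem of Hirsch and Zanoni using two properties of the exponential filter. It forgets its past, so the long-time analysis needs only the mixing of a nondegenerate diffusion on the circle. It also moves at mean speed $\OO(\delta^{-1/2})$. The bias is bounded by the product of this speed and the size $\OO(\epl)$ of the corrector, which accounts for the condition $\xi < 2$. Our constants in the long-time limit depend on $\epl$. A mixing estimate uniform in $\epl$ would be a first step towards taking the two limits simultaneously. Confining potentials on the whole line would require new moment bounds, since the coefficients of \eqref{eq:error} are then unbounded.

\end{document}
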